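# Shallow Univariate ReLU Networks Need Cubic Width: Flat Initialization, Breakpoint Capture, & the Threshold for Trainability

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network needs about $N$ neurons to represent any labeling of $N$ equally spaced points. If its breakpoints are frozen, $O(N\log N)$ random neurons suffice to train it. We determine how wide it must be when gradient flow trains all of its parameters. For the flat initialization with uniform breakpoints, width $H$ and weight scale $\alpha$, the threshold is $H\alpha^2=N^3$, up to logarithmic factors. Above it, gradient flow fits every bounded labeling. Below it, there is an explicit labeling, independent of the initialization, on which training fails with high probability however long it runs. All breakpoints are captured by a vanishing fraction of the datapoints, and the parameters converge to a spurious local minimum that retains a $1-o(1)$ fraction of the initial loss. At unit weight scale, letting the breakpoints move therefore raises the required width from nearly linear to nearly cubic.

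## 1 Introduction

Neural networks often need many more neurons to be trained than to express their targets. Convergence proofs reflect this, since they ask for a width that is a large polynomial in the sample size [7, 8]. Counting parameters, however, explains only a linear width, and at nearly linear width most of the loss surface is already benign [9]. Is the large polynomial an artifact of the proofs? If not, what goes wrong in a network that is wide enough in every static sense?

Sahs et al. [1] raised these questions for univariate networks, which they view as splines with moving breakpoints. They found that gradient descent needs far more pieces than classical spline fitting, and that it underfits when the initial weight scale is small. As a possible reason why width helps, they proposed *lonely partitions*: with $O(N^2)$ neurons, the initial breakpoints separate all datapoints. They cautioned that training might destroy this separation, and asked under what conditions gradient descent succeeds.

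We answer this question, for worst-case labels, in a random version of the flat initialization used in their experiments.

**Main Contributions**

- *Cubic Width is Necessary.* If $H\alpha^2\le N^3/\mathrm{polylog}\,N$, gradient flow can fail permanently, although the initial partition is lonely and the initial features span all labelings.
- *Cubic Width is Sufficient.* If $H\alpha^2\ge CN^3\sqrt{\log N}$, gradient flow fits all bounded labelings. The exponent 3 is therefore exact.
- *Underfitting is due to Breakpoint Capture.* We follow the failing trajectory for all time. Every breakpoint reaches an attracting datapoint and stays there, and the limit is a least-squares linear spline with $o(N)$ knots.

## 2 Theoretical Results

### 2.1 Flat Initialization and Gradient Flow

The inputs are $x_n=n/N$ for $0\le n\le N$, with labels $y_n\in[-1,1]$. The network, residuals and loss are
$$\hat f(x;\theta)=b_0+\sum_{i=1}^H v_i(w_ix+b_i)_+,\qquad \epsilon_n=y_n-\hat f(x_n;\theta),\qquad \mathcal L=\tfrac12\sum_n\epsilon_n^2 .$$
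Neuron $i$ has breakpoint $\beta_i=-b_i/w_i$ and orientation $s_i=\operatorname{sgn}w_i$.

In the *flat initialization of scale $\alpha$*, the $s_i$ are uniform signs, the $\beta_i$ are uniform on $[x_1,x_{N-1}]$, all are independent, and
$$w_i=\alpha s_i,\qquad b_i=-w_i\beta_i,\qquad v_i=0,\qquad b_0=0 .$$
This follows [1, Section 4.4], with random breakpoints in place of a grid. The two extreme datapoints act as pins.

A *gradient flow* is any absolutely continuous curve satisfying, for almost every $t$,
$$\frac{db_0}{dt}=\sum_n\epsilon_n,\qquad \frac{dv_i}{dt}=\sum_n\epsilon_n(w_ix_n+b_i)_+,\qquad \frac{d(w_i,b_i)}{dt}=v_i\sum_n\chi_{in}\epsilon_n\,(x_n,1).\tag{1}$$
Here $\chi_{in}$ is $1$ if $w_ix_n+b_i>0$, is $0$ if it is negative, and is any number in $[0,1]$ if it is zero.

Solutions exist for all time, and limits of solutions are solutions [13]. They satisfy $d\mathcal L/dt=-|d\theta/dt|^2$ and include all small-step limits of gradient descent. Our results hold for every solution.

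### 2.2 Above the Threshold: Every Labeling is Fitted

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for large $N$ and $H\ge CN\log N$, the following holds with probability at least $1-1/N$. If*
$$H\alpha^2\ge CN^3\sqrt{\log N},$$
*then for all $y\in[-1,1]^{N+1}$, every gradient flow satisfies*
$$\mathcal L(t)\le CN\exp(-cH\alpha^2t/N^3).$$
*If the input weights and biases $(w_i,b_i)$ are frozen, the same bound holds for every $\alpha>0$.*

### 2.3 Below the Threshold: Datapoints Capture Every Breakpoint

**Theorem 2.** *There is an absolute constant $p$ with the following property. For every large $N$ there is an explicit $y\in[-1,1]^{N+1}$, with $|y_n|\ge0.4$ for at least $N/\log^8N$ indices, such that whenever*
$$N\log^pN\le H\le N^{10},\qquad N^2\le H\alpha^2\le N^3/\log^pN,$$
*with probability at least $1-1/N$ every gradient flow behaves as follows.*

*(a) After a finite time, every breakpoint sits permanently on one of $O(N/\log^8N)$ prescribed datapoints.*

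*(b) The parameters converge to a local minimum of $\mathcal L$. Its predictions are the least-squares fit by linear splines with knots at these datapoints.*

*(c) Uniformly in $t\ge0$, we have $\max_n|\hat f(x_n)|=o(1)$ and $\mathcal L(t)\ge(1-o(1))\,\mathcal L(0)$.*

**Remark 1.** The condition $H\alpha^2\ge N^2$ only fixes the size of the labels. If $\theta(t)$ is a flow for $y$, then $a\theta(a^2t)$ is a flow for $a^2y$. So when $H\alpha^2<N^2$, conclusions (a)–(c) hold for the labels $(H\alpha^2/N^2)\,y$.

Combining the two theorems at $\alpha=1$ gives the following.

**Corollary 1.** *Let $\alpha=1$. Let $H^*(N)$ be the least width such that, at this and every larger width, each labeling in $[-1,1]^{N+1}$ is trained to zero loss with probability at least $1/2$. Then, for large $N$,*
$$N^3/\log^pN\ \le\ H^*(N)\ \le\ CN^3\sqrt{\log N}.$$

**Implications.** Loneliness does not explain trainability. In Theorem 2, every gap between $x_1$ and $x_{N-1}$ starts with many breakpoints, and the same network would reach zero loss if they were frozen. The failure is caused by their motion. The theorems also locate the worst-case boundary of the underfitting regime observed in [1], at $\alpha\approx N^{3/2}/\sqrt H$.

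### 2.4 A Spline Explanation for the Exponent

The following estimate is only a guide. Fitting labels of size one at spacing $1/N$ requires a slope change of order $N$ in each gap. This work is shared by $H/N$ neurons, so $|v_i|\approx N^2/(H\alpha)$. While an output weight grows from $0$ to $v$, its breakpoint travels a distance of order $N(v/\alpha)^2$. This is less than one gap exactly when $H\alpha^2\gtrsim N^3$.

Large motion does not by itself imply failure, and the proof must overcome three further obstacles.

First, the kernel has condition number of order $N^4$, so a small smooth error in $\hat f$ can exert a large force on the breakpoints. We prove a maximum-norm smoothing estimate showing that such errors correct themselves, at only logarithmic cost.

Second, some neurons start near a saddle between two attracting datapoints. A single one that lingers there could later undo the trap. We show that none does, by varying one neuron's initial position and controlling the response of all the others.

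Third, a captured neuron can escape if its output weight changes sign. We prevent this by making the learnable part of the labels an approximate eigenvector of the captured network's kernel.

*Related Work.* Attraction of breakpoints to datapoints was described in [1, 2], and the alignment of neurons under small initialization in [3]. Our captured neurons sit at the Type III knots of [1].

Theorem 1 is a lazy training result in the sense of [10]. Its new content is the sharp dependence on $N$. For networks with fixed output weights and unit-norm inputs, Munteanu et al. [8] improve on [7] and show that width $O(N^2/\lambda_0^2)$ suffices, where $\lambda_0$ is the least kernel eigenvalue. Their lower bound is $\Omega(N)$. Karhadkar et al. [9] show that, for univariate inputs and width of order $N\log N$, most activation regions contain no bad local minimum. Theorem 2 shows that gradient flow can reach the exceptional regions at far larger widths.

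**Comparison with [4, 5, 6]** The closest negative result is that of Boursier and Flammarion [4]. For three datapoints and a sufficiently small initialization, they prove convergence to a spurious stationary point at every width. They ask how the scale below which neurons align depends on the sample size, and study this for a linear data model in [5]. Holzmüller and Steinwart [6] prove failure when all biases start at zero, so that all breakpoints start at one point. In Theorem 2 the breakpoints start spread among the data, and failure persists up to logarithmic factors of the scale at which success is guaranteed.

**Conclusions.** For flat initialization, cubic overparametrization is a real requirement of gradient flow. The lower bound concerns worst-case labels, and we do not prove it for random labels or for Gaussian initialization. It is also asymptotic: we take $p=400$ without trying to reduce it, and we report no experiments.

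## 3 Proofs of Theoretical Results

Throughout, $N$ is large, $C$ and $c$ are positive absolute constants, and $\|\cdot\|$ is the maximum norm.

### 3.1 Gradient Flow in Spline Coordinates

Fix an integer $m\ge1$ and a number $Q>0$, and put
$$\ell=m/N,\qquad M=H\ell/2,\qquad \Lambda=QH\alpha^2\ell^3/2,\qquad \tau=mt/Q .$$
Dots denote $d/d\tau$. We measure position by $z=x/\ell$, so the datapoints become $\xi_n=n/m$. The intervals between consecutive datapoints are called *cells*.

Regard $Y=Qy$, $f=Q\hat f$ and $e=Y-f$ as vectors indexed by the datapoints, with $\langle e,e'\rangle=m^{-1}\sum_ne_ne'_n$. Define the features and the *potential* of a vector $e$ by
$$\varphi^s_z=\big((s(\xi_n-z))_+\big)_n,\qquad G^s_e(z)=\langle e,\varphi^s_z\rangle,\qquad s=\pm .$$
Both are linear in $z$ on each cell. We call the constant value of $\partial_z\varphi_z^s$ on a cell a *step*. Without a subscript, $G$ is the potential of the current residual, in the orientation of the neuron being discussed.

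Describe a neuron by $z=\beta/\ell$, $u=v/(\alpha\ell)$, $r=|w|/\alpha$ and $\mu=ur$, and let $z^0$ be its initial position. Put $A(z)=(1+\ell^2z^2)^{-1/2}$, which lies in $[1/\sqrt2,1]$ on the data range. In (1), substitute
$$\sum_n\chi_{in}\epsilon_n=-s\tfrac mQG'(z),\qquad \sum_n\chi_{in}\epsilon_n(x_n-\beta)=s\ell\tfrac mQG(z).$$
Using also that $w^2+b^2-v^2$ is conserved, we obtain
$$\dot u=rG(z),\qquad \dot z=\frac{u}{r}W(z),\qquad W=A^{-2}G'-\ell^2zG,\qquad r^2=A(z)^2\big(A(z^0)^{-2}+\ell^2u^2\big).\tag{2}$$
At a datapoint, $G'$ stands for a value between the one-sided derivatives. These coordinates are valid while $z$ is in the data range, where $r\ge1/\sqrt2$. Moreover,
$$f=Qb_0\mathbf 1+\frac\Lambda M\sum_i\mu_i\varphi_{z_i}^{s_i},\qquad \dot b_0=\langle e,\mathbf 1\rangle,\qquad \dot\mu=r^2G+\ell^2u^2(G-zG').\tag{3}$$

### 3.2 A Maximum-Norm Estimate for Linear Spline Training

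Choose datapoints $0=\kappa_0<\dots<\kappa_{P+1}=1/\ell$, called *nodes*, with $P$ large and spacings $d_j=\kappa_{j+1}-\kappa_j\in[\frac12,2]$. Let $V$ be the space of linear splines with these nodes, restricted to the data. Let $\Pi$ be the orthogonal projection onto $V$, and let $I$ be interpolation at the nodes. For $e\in V$, write $e_j$ for its value at $\kappa_j$.

For any vector $e$, let $g(e)$ be the array $g^s_j=G^s_e(\kappa_j)$, $0\le j\le P+1$. Then $g(e)=g(\Pi e)$. Set
$$(\nabla g)_j=g_{j+1}-g_j,\qquad (\Delta g)_j=(\nabla g)_j/d_j-(\nabla g)_{j-1}/d_{j-1}.$$
When needed, we extend the nodes to all $j\in\mathbb Z$ with unit spacing. Then $g_j^-=0$ for $j\le0$, and $g_j^+=0$ for $j\ge P+1$.

The Gram matrix $B$ of the hat functions is tridiagonal and bounded. A segment of $k$ cells contributes at least $(2k^2+1)/(6km)$ to each adjacent diagonal entry, and $(k^2-1)/(6km)$ off the diagonal. So $B$ is diagonally dominant with margin $1/12$. Hat functions are second differences of features, so $Be=\Delta g^s(e)$ for $e\in V$. Hence, for every vector $f$,
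$$\|\Pi f\|\le C\|f\|,\qquad \|\Pi f\|\le C\|\nabla g(f)\|,\qquad \sup|G_f'|\le C\|\nabla g(f)\|+C\|f-If\|.\tag{4}$$
For the last bound, note that $G_f'$ varies by at most $C\|f\|$ on a segment, and that $\|f\|\le\|\Pi f\|+C\|f-If\|$.

We use two kinds of forcing:
$$\Phi S=\sum_{s}\sum_{j=1}^PS_j^s\varphi^s_{\kappa_j},\qquad \Psi J=\sum_s\sum_{j=0}^PJ^s_j\big(\varphi^s_{\kappa_{j+1}}-\varphi^s_{\kappa_j}\big).$$
The vectors in the second sum are ramps, and the two ramps on one segment differ by the constant $d_j$. Thus every $e\in V$ equals $\Psi J$ with $\|J\|\le C\|e\|$.

A step in segment $j$ differs from a ramp divided by $d_j$ by a bounded vector supported on that segment. So if $F$ is a combination of steps with coefficients at most $b$ in absolute value, then
$$\Pi F=\Psi J,\qquad \|J\|\le Cmb,\tag{5}$$
where $J$ depends linearly on the coefficients.

Let $\rho^\pm$ be symmetric tridiagonal $P\times P$ matrices with spectra in $[\frac18,2]$, acting on the indices $1,\dots,P$. Define the positive semidefinite operator
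$$Ke=\Phi\big(\rho\, g(e)\big)+(Q/\Lambda)\langle e,\mathbf 1\rangle\mathbf 1\qquad\text{on }V.$$

**Lemma 1.** *There is an absolute $c_0\in(0,\frac1{48}]$ such that $g(t)=g\big(e^{-tK}(\Phi S+\Psi J)\big)$ satisfies*
$$\|g(t)\|\le k_0(t)\|S\|+k_1(t)\|J\|,\qquad \|\nabla g(t)\|\le k_1(t)\big(\|S\|+\|J\|\big),$$
*where $k_0(t)=Ce^{-2c_0t}\min(t^{-1},N^4)$ and $k_1(t)=Ce^{-2c_0t}t^{-3/4}$.*

In particular, $\int_0^\infty e^{c_0t}k_0\le C\log N$. The integral of $e^{c_0t}k_1$ over any interval of length $T$ is at most $C\min(1,T^{1/4})$.

The proof adapts two classical ideas: exponential weights [12], and maximum-norm resolvent bounds derived from local energy bounds [11].

*Proof.* Let $(\zeta+K)e=\Phi S+\Psi J$, where $\zeta=0$ or $|\arg\zeta|\le3\pi/4$. Put $g=g(e)$, $L=(1+|\zeta|)^{1/4}$ and $b=\|S\|+\|J\|/L$. We first show that
$$\|g\|+L\|\nabla g\|\le Cb.\tag{6}$$

On a window of $\lceil L\rceil+2$ consecutive indices, any sequence $q$ satisfies
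$$L\max|q|^2+L^3\max|\nabla q|^2\le C\sum|q|^2+CL^4\sum|\Delta q|^2.\tag{7}$$
Indeed, this holds for affine sequences, and the slope of $q$ varies by at most $\sum|\Delta q|$. Summing over windows gives $L|\nabla q|_2\le C(|q|_2+L^2|\Delta q|_2)$ on a line or half-line. The same holds with weights that vary by a bounded factor on each window.

*Global estimate.* Let $\mathcal E^2=\sum_s\sum_{j=1}^P|g_j^s|^2+L^4|e|_2^2$. Using $Be=\Delta g^-$ for $j<P$ and $Be=\Delta g^+$ for $j\ge P$, we see that the first sum controls $|e|_2^2$. The end values $g^+_0$ and $g^-_{P+1}$ are also $O(\mathcal E)$.

For $Q_1,Q_2\ge0$ we have $|\zeta Q_1+Q_2|\ge c(|\zeta|Q_1+Q_2)$. Pairing the equation with $\bar e$ and using (7) therefore gives $\mathcal E^2\le C\sqrt P\,b\,\mathcal E$.

The function $a(z)=G_e^+(z)-G_e^-(z)=\langle e,\xi-z\rangle$ is affine. It satisfies $\sum_{j=1}^P|a(\kappa_j)|^2\le2\mathcal E^2$ and $|a|\le CP^{3/2}|e|_2$ on the data range. Hence
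$$\sup|a|\le Cb\min(1,P^2/L^2)\quad\text{on the data range.}$$

*Local estimate.* Let $\Theta$ rise smoothly from $0$ at $\kappa_0$ to $1$ at $\kappa_{P+1}$, with $|\Theta'|\le C/P$ and $|\Theta''|\le C/P^2$. Put $q=g^-+\Theta a$ at the nodes. Then $q$ vanishes outside $\{1,\dots,P\}$, and on the data range
$$q=g^\pm+O(b),\qquad \nabla q=\nabla g^\pm+O(b/L),\qquad \Delta q=Be+O(b/L^2).$$
Taking slope changes in the equation gives
$$\zeta(\Delta e)_j+\big((\rho^++\rho^-)q\big)_j=O(b)+\sum_s(J^s_{j-1}-J^s_j),\qquad 1\le j\le P.$$

Fix $j_0$ and a large constant $R$. Put $\gamma=1/(RL)$ and $\omega_j=\operatorname{sech}\gamma(\kappa_j-\kappa_{j_0})$. Let $|\cdot|_\omega$ be the $\ell^2$ norm with weight $\omega$, and set
$$Z=|q|_\omega+L^2|e|_\omega,\qquad b_\omega=b\Big(\sum_j\omega_j\Big)^{1/2}.$$
Diagonal dominance gives $|e|_\omega\le C(|q|_\omega+b_\omega)$, and (7) gives $L|\nabla q|_\omega\le C(Z+b_\omega)$.

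Multiply the slope equation by $\omega_j\bar q_j$ and sum by parts, using
$$\Delta(\omega q)=\omega\Delta q+O(\gamma\omega|\nabla q|+\gamma^2\omega|q|).$$
The main terms are $\zeta Q_1+Q_2$, where
$$Q_1=(\sqrt\omega e)^*B(\sqrt\omega e)\ge\tfrac1{12}|e|_\omega^2,\qquad Q_2=(\sqrt\omega q)^*(\rho^++\rho^-)(\sqrt\omega q)\ge\tfrac14|q|_\omega^2 .$$
The remaining terms are bounded by a constant times
$$|\zeta||e|_\omega\Big(\gamma|e|_\omega+\frac{b_\omega}{L^2}+\gamma|\nabla q|_\omega+\gamma^2|q|_\omega\Big)+\gamma|q|_\omega^2+b_\omega\big(|q|_\omega+L|\nabla q|_\omega\big).$$
Thus $Z^2\le C(Z+b_\omega)(Z/R+b_\omega)$. Fixing $R$ large gives $Z\le Cb_\omega\le Cb\sqrt L$. Applying (7) on a window at $j_0$ proves (6).

*Inversion.* For small $|\zeta|$, move $\zeta e$ to the right side. It equals $\Psi J'$ with $\|J'\|\le C|\zeta|\|g\|$ and can be absorbed. So (6) also holds on a disc about $0$ of fixed radius.

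Now integrate $e^{\zeta t}(\zeta+K)^{-1}$ along the rays $-2c_0+\mathbb R_+e^{\pm2\pi\mathrm i/3}$, with $c_0$ small. This gives the factors $t^{-1}$ and $t^{-3/4}$. Finally, $e^{-tK}$ contracts $\langle\cdot,\cdot\rangle$ at rate $2c_0$, so Cauchy–Schwarz gives the alternative factor $P^4\le N^4$. □

### 3.3 Proof of Theorem 1

Take $m=Q=1$ and let every datapoint be a node. Then $\tau=t$ and $\Lambda=H\alpha^2/(2N^3)$. With $\psi_j$ the hat functions, we have $\varphi^s_z=\sum_j\psi_j(z)\varphi^s_{\kappa_j}$. Define
$$\rho^s_{jk}=\frac1M\sum_{i:s_i=s}\psi_j(z_i^0)\psi_k(z_i^0).$$

Up to $O(1/N)$, the expected entries are $2/3$ on the diagonal ($1/3$ at its ends) and $1/6$ next to it. Since $M\ge C\log N$, Bernstein's inequality puts all entries within $1/100$ of these values with probability at least $1-1/N$. The spectra then lie in $[\frac18,2]$, and each cell contains $O(M)$ neurons.

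If the input weights and biases are frozen, then $\dot e=-\Lambda Ke$. Since $e(0)=\Psi J$ with $\|J\|\le C$, Lemma 1, (4) and monotonicity of the loss give the stated bound.

For the full flow, put $U(t)=\int_0^te^{c_0\Lambda t'}\|g(e(t'))\|\,dt'$. While $U$ is below a small constant, (2) gives
$$|u_i|\le2U,\qquad |z_i-z_i^0|+|r_i^2-1|\le CU^2 .$$
For each neuron,
$$\frac{d}{dt}(\mu\varphi_z)-G(z^0)\varphi_{z^0}=\big(\dot\mu-G(z^0)\big)\varphi_{z^0}+\dot\mu(\varphi_z-\varphi_{z^0})+\mu\dot z\,\partial_z\varphi_z .$$
The right side is a combination of nearby features and steps with coefficients $O(U^2\|g\|)$. By (5),
$$\dot e=-\Lambda(Ke+\Phi S+\Psi J),\qquad \|S\|+\|J\|\le CU^2\|g\|.$$

Duhamel's formula and Lemma 1 yield $U\le C/\Lambda+C(\log N)U^3$. If $\Lambda$ exceeds a large multiple of $\sqrt{\log N}$, continuity gives $U\le2C/\Lambda$ for all time.

For $t\ge1/\Lambda$, some time in $[t-1/\Lambda,t]$ therefore has $\|e\|\le C\|g\|\le Ce^{-c_0\Lambda t}$. The loss is nonincreasing, so the theorem follows. □

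### 3.4 The Labels of Theorem 2

From now on, put
$$m=\lceil\log^8N\rceil,\qquad \eta=m^{-1/2},\qquad Q=3m^2,\qquad \lambda=(2-3\eta)m .$$
With $p=400$, the hypotheses of Theorem 2 imply
$$H\ge Nm^3,\qquad \ell m^4\le\Lambda\le m^{-41}.$$
Note that $\ell m^k\to0$ for each fixed $k$.

Choose the nodes so that the first and last segments have $\lfloor m/\sqrt2\rfloor$ cells and every other segment has $m$ or $m+1$ cells. Call $\kappa_1,\dots,\kappa_P$ the *knots*, and put $\sigma_j=(-1)^j$.

Between consecutive knots, choose a cell nearest the midpoint and call it *steep*. Removing the steep cells and the two outermost cells leaves $P$ closed intervals, which we call *plateaus*. Plateau $j$ contains $\kappa_j$. For datapoints $\xi$ in plateau $j$, set
$$\Gamma(\xi)=\sigma_jA(\xi)\big(1-\eta\,\mathbb 1[\xi\ne\kappa_j]-\eta|\xi-\kappa_j|\big).$$
Let $\Gamma$ vanish at and beyond the two extreme datapoints, and let it be linear on cells. The labels are
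$$y_n=\tfrac13\big(\Gamma(\xi_{n+1})-2\Gamma(\xi_n)+\Gamma(\xi_{n-1})\big).$$
Then $G^\pm_Y=\Gamma$ and $|y_n|\le1$. At both ends of each steep cell, $|y_n|\ge0.4$.

Thus $\Gamma$ is nearly a square wave, with a small cusp at each knot. We use the following properties.

- On plateau $j$, $|\Gamma-\sigma_jA(\kappa_j)|\le2\eta$, and $\sigma_j\Gamma$ increases toward $\kappa_j$.
- On the two cells adjacent to a knot, $|\Gamma'|\in[0.7\eta m,2\eta m]$. On the other plateau cells, $|\Gamma'|\in[0.7\eta,2\eta]$.
- On a steep cell, $\Gamma'$ has the same sign as on the adjacent cells, and $|\Gamma'|=\lambda A+O(1)$.

Let $\mathcal A$ be the event that no neuron starts on a datapoint and that every cell, except the outermost two, contains $(1+O(1/m))M/m$ neurons of each orientation. Since $M/m\ge m^3/2$, Chernoff's bound gives $\mathbb P(\mathcal A)\ge1-1/(2N)$. We work on $\mathcal A$.

Let $j(i)$ be the plateau in which neuron $i$ starts, or the plateau to its left if it starts in a steep cell. Define $K$ using the diagonal matrices with entries
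$$\rho^s_j=M^{-1}\#\{i:j(i)=j,\ s_i=s\}=\bar\rho_j+O(1/m).$$
Here $\bar\rho_1=\bar\rho_P=\frac12+\frac1{\sqrt2}$, and $\bar\rho_j=1$ otherwise.

**Lemma 2.** *The vector $e^0=\Pi Y$ satisfies $\frac1{24}e^0=Ke^0+\Phi S^0$ with $\|S^0\|\le C/m$.*

*Proof.* Write $A_j=A(\kappa_j)$. Then $g_j^s(e^0)=\sigma_jA_j$ at the knots, and it vanishes at the end nodes. We claim that
$$e_j^0=-12\sigma_jA_j+O(1/m),\qquad 0\le j\le P+1.$$

It suffices to check $Be^0=\Delta g$ up to $O(1/m)$. To this accuracy, $A_j$ is locally constant, $d_j=1$ except for $d_0=d_P=1/\sqrt2$, and segment $j$ contributes $d_j/3$ to the diagonal of $B$ and $d_j/6$ off it. Both sides, divided by $\sigma_jA_j$, then equal $-\sqrt2$ at the end nodes, $-2-\sqrt2$ at $j=1,P$, and $-4$ elsewhere. This proves the claim.

The slope change of $e^0$ at $\kappa_j$ is therefore $48\bar\rho_j\sigma_jA_j+O(1/m)$, including at $j=1,P$. With $\bar S^\pm_j=\bar\rho_j\sigma_jA_j$, it follows that
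$$\tfrac1{24}e^0-\Phi\bar S=\Phi S'+\text{(an affine function)},\qquad \|S'\|\le C/m .$$
Summation by parts gives $\|\Phi\bar S\|\le CP$, and $\|\Phi S'\|\le CP^2/m$. So the affine function is $O(P^2/m)$.

Any such affine function equals $\sum_jc_j(\varphi^+_{\kappa_j}-\varphi^-_{\kappa_j})$ with $c_j$ affine in $\kappa_j$ and of size $O(1/m)$. Finally, $\langle e^0,\mathbf 1\rangle=0$, so $Ke^0=\Phi(\bar S+O(1/m))$. □

### 3.5 Breakpoint Capture

**Lemma 3.** *For $0\le\tau\le m$, throughout the data range,*
$$|G^s-\Gamma|\le C\eta\log N,\qquad |(G^s-\Gamma)'|\le m^{-5}.$$
*During this period, a neuron that starts in or reaches plateau $j$ thereafter has $\sigma_ju\ge0$ and $\sigma_j\dot u\ge1/3$. It moves monotonically to $\kappa_j$, arrives within time $5m^{1/4}$, and remains there.*

*Proof.* We argue by continuity, assuming the weaker bounds $1/10$ and $\eta/10$ up to the current time.

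Under these bounds, $\sigma_jG\ge1/2$ on plateau $j$. Outside the two outermost cells and away from the knots, $W$ has the sign of $\Gamma'$ and $|W|\ge\eta/2$. So a neuron in or next to plateau $j$ moves toward $\kappa_j$ exactly when $\sigma_ju>0$.

A neuron that first reaches the plateau from a steep cell must therefore have $\sigma_ju\ge0$, as does one that starts there. The statements about its motion now follow from (2). It cannot leave $\kappa_j$, because the velocities on both sides point inward. For all neurons,
$$|u_i|\le C\tau,\qquad |z_i-\kappa_{j(i)}|\le2,\qquad r_i=1+O(\ell).$$

Define
$$S_j^s=\frac1M\sum_{j(i)=j,\ s_i=s}\big(\dot\mu_i-G^s(\kappa_j)\big),\qquad F=\frac1M\sum_i\frac d{d\tau}\Big[\mu_i\big(\varphi^{s_i}_{z_i}-\varphi^{s_i}_{\kappa_{j(i)}}\big)\Big].\tag{8}$$
Then (3) gives $\dot f=\Lambda(K\Pi e+\Phi S+F)$.

Each neuron that starts on a plateau contributes $O(\eta)$ to the first sum. The others contribute $O(1)$ each, but form a fraction $O(1/m)$. Hence $\|S\|\le C\eta$.

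In the second sum, the coefficient that neuron $i$ gives to the step of a cell has two parts. One is $\dot\mu_i$ times the signed length of the part of the cell between $\kappa_{j(i)}$ and $z_i$. The other is $\mu_i\dot z_i$, if $z_i$ lies in the cell. Both are $O(m^3)$, and $O(M)$ neurons contribute to each cell. By (5), $\Pi F=\Psi J$ with $\|J\|\le Cm^4$.

Put $e^1=\Pi e-\exp(-\Lambda\tau/24)\,e^0$. By Lemma 2,
$$\dot e^1=-\Lambda\Big(Ke^1+\Phi\big(S-\exp(-\Lambda\tau/24)S^0\big)+\Psi J\Big),\qquad e^1(0)=0.\tag{9}$$
Since $(\Lambda m)^{1/4}\le m^{-10}$, Lemma 1 gives
$$\|g(e^1)\|\le C\eta\log N,\qquad \|\nabla g(e^1)\|\le Cm^{-6}.$$

We have $g(f)=-g(e^1)+O(\Lambda m)$. Also, $\varphi_z^s-I\varphi_z^s$ is bounded and supported on the segment containing $z$, so $\|f-If\|\le C\Lambda m$. Because $G^s-\Gamma=-G_f^s$, (4) now gives the asserted bounds. They improve on the assumed ones, which closes the argument. □

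### 3.6 No Neuron Lingers at a Saddle

Each steep cell contains a saddle of the system (2). The factor $A$ in $\Gamma$ was chosen so that all these saddles have the same expansion rate $\lambda+O(1)$. Put $T=12(\log N)/\lambda$.

**Lemma 4.** *Outside an event of probability at most $1/(2N)$, on $\mathcal A$ and in every gradient flow, every neuron reaches a plateau by time $T$.*

*Proof.* Fix all orientations and initial cells. Fix also all initial positions except that of one neuron $k$, which starts in a steep cell. Compare two flows whose initial positions for neuron $k$ differ by $h\ge0$.

Mark the second flow by tildes, write $\delta$ for differences between the flows, and put $h_i=h\,\mathbb 1[i=k]$. For a function $q$ of time, define
$$[q]=\int_0^Te^{-\lambda\tau}|q(\tau)|\,d\tau .$$
For an array of functions, take the maximum over its entries. Let $X_0=[\delta G]$, over all datapoints, and $X_1=[\delta G']$, over all cells, in both orientations. Put $X=X_0+X_1$.

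*Step 1: the response of neuron $i$.* On $[0,T]$ we have $|u|\le CT$. The distance traveled on a plateau is at most $C\eta mT^2=o(1/m)$, so each copy of the neuron meets at most one datapoint.

Let $E(\tau)$ be the maximum of $|\delta G|+|\delta G'|$ on the initial cell and its two neighbors. Then $[E]\le CX$. Put $A_*=A(z^0)$ and $D=A_*|\delta z|+|\delta u|$.

By (2), $|\delta r|\le C\ell(D+h_i)$. Near the neuron, Lemma 3 gives $|G'|\le\lambda A_*+C$. Hence
$$|\delta\dot u|\le\lambda A_*|\delta z|+C(D+E+h_i),\qquad |\delta\dot z|\le\lambda A_*^{-1}|\delta u|+C(D+E+h_i).\tag{10}$$
The first inequality holds at almost all times. The second holds when both copies are in the same cell or both are at a knot. It also holds when they have left a steep cell on opposite sides, since then $|u|+|\tilde u|=|\delta u|$. At all these times,
$$\dot D\le(\lambda+C)D+C(E+h_i).\tag{11}$$

The remaining times form an interval $\mathcal T$, beginning at some $\tau_0$. On it, one copy, say the first, has met a datapoint and the other has not.

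Suppose the neuron started in a steep cell and its first copy has entered plateau $j$. On $\mathcal T$,
$$\frac d{d\tau}|\delta z|=\sigma_j\,\delta u\,\frac{|\tilde W(\tilde z)|}{\tilde r}-|u|\Big(\frac{|\tilde W(\tilde z)|}{\tilde r}-\frac{|W(z)|}r\Big).$$
The last bracket is at least $cm$. So (11) holds on $\mathcal T$ with an additional term $-|u|$ on the right.

Suppose instead that the neuron started on a plateau. On $\mathcal T$, its second copy moves at speed at least $\eta|\tilde u|/4$ and covers at most $|\delta z(\tau_0)|$. Thus $\int_{\mathcal T}|\tilde u|\le4|\delta z(\tau_0)|/\eta$. On $\mathcal T$, (11) holds with an additional term $C\eta m|\tilde u|$.

Gronwall's inequality now gives
$$\sup_{\tau\le T}e^{-\lambda\tau}D\le\begin{cases}C(X+h_i)&\text{for a start in a steep cell,}\\ CmX&\text{for a start on a plateau.}\end{cases}\tag{12}$$
In both cases we also obtain $[(|u|+|\tilde u|)\mathbb 1_{\mathcal T}]\le Cm(X+h_i)$. Since $|\dot z|\le Cm|u|$, this and (10) yield
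$$[\delta\dot z]+[\delta\dot\mu]+\big[(|\dot z|+|\dot{\tilde z}|)\,\mathbb 1[\text{the copies are not in one cell}]\big]\le Cm^2(X+h_i).\tag{13}$$

*Step 2: the change in the forcing.* The description of the step coefficients after (8), together with (5), (12) and (13), gives
$$[\delta J]\le Cm^3(X+h/M).$$
Likewise, $[\delta(f-If)]\le C\Lambda m(X+h/M)$.

For $S$, write each summand of (8) as
$$G(z)-G(\kappa_j)+(r^2-1)G(z)+u\dot r .$$
By (2) and (13), the last two terms contribute at most $C\ell m^3(X+h_i)$ to the difference. The difference of the first two equals
$$\big(G(z)-G(\tilde z)\big)+\int_{\kappa_j}^{\tilde z}\delta G',$$
and the integral contributes at most $CX_1$.

To bound $G(z)-G(\tilde z)$, use the local Lipschitz constant of $G$. It is $O(m)$ for the fraction $O(1/m)$ of neurons that start in steep cells. It is $O(\eta m)$ for the fraction $O(1/m)$ that start within two cells of a knot, and $O(\eta)$ for the rest. Using (12) and $mT\le C\log N$, we get
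$$[\delta S]\le CX_1+C\eta(\log N)X+C(\log N)h/M .$$

*Step 3: closing the estimate.* The two flows have the same $K$ and $S^0$. So $\delta e^1=-\Pi\,\delta f$ solves the linear equation (9) with forcing $\Phi\,\delta S+\Psi\,\delta J$ and zero initial value.

A maximum-norm bound on a linear functional represents it with absolutely summable coefficients of the same total size. By Fubini's theorem, Lemma 1 and (4) therefore apply to the norm $[\cdot]$ as well. They give
$$X_1\le m^{-6}(X+h/M),\qquad X_0\le C\eta(\log^2N)X+C(\log^2N)h/M .$$
Since $\eta\log^2N\to0$ and $M\ge m^4/2$, it follows that $X\le h/m$.

*Step 4: expansion at the saddle.* Suppose neuron $k$ stays in its closed steep cell throughout $[0,T]$ in both flows. Put $q=\delta u+\operatorname{sgn}(\Gamma')A_*\delta z$. Then $|q(0)|=A_*h$, and (2) gives
$$\dot q=\lambda q+O(D+E+h).$$
By (12) and Step 3,
$$|e^{-\lambda T}q(T)-q(0)|\le CT(X+h)+CX=o(1)\,h .$$
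As $|q(T)|\le1$, we conclude that $h\le2e^{-\lambda T}=2N^{-12}$.

The initial positions from which neuron $k$ lingers in some flow thus form a set of diameter at most $2N^{-12}$. This set is relatively closed, because limits of solutions are solutions. The initial position is uniform on a cell of length $1/m$, so the set has conditional probability at most $2mN^{-12}$. A union bound over $H\le N^{10}$ neurons finishes the proof. □

### 3.7 Permanence of the Trap and Proof of Theorem 2

With probability at least $1-1/N$, Lemmas 3 and 4 both apply. At time $m$, every neuron is then at some knot $\kappa_j$, with $2\le\sigma_ju\le Cm$.

Let $\tau_*$ be the supremum of the times up to which, starting from time $m$, all neurons remain at their knots and
$$1\le\sigma_ju\le\frac1{\ell m},\qquad \|g(e^1)\|\le\eta^{1/2}e^{-c_0\Lambda\tau}.\tag{14}$$
We show that $\tau_*=\infty$ by improving each condition on $[m,\tau_*]$.

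*The residual.* A stationary neuron has $W=0$, so (3) gives
$$\dot\mu=(r^2+\ell^2u^2A^2)\,G(\kappa_j)=(1+O(1/m))\,G(\kappa_j).$$
Only neurons from steep cells can sit at a knot other than $\kappa_{j(i)}$. Hence (9) continues to hold after time $m$, now with $J=0$ and
$$\|S\|\le C\|g(e)\|/m\le Ce^{-c_0\Lambda\tau}/m .$$
Duhamel's formula from time zero and Lemma 1 give
$$e^{c_0\Lambda\tau}\|g(e^1)\|\le C\eta\log N=o(\eta^{1/2}).$$

*The output weights.* We have
$$\sigma_j\int_m^\tau G^s(\kappa_j)\,d\tau'\ge\int_m^\tau\Big(0.7e^{-\Lambda\tau'/24}-\eta^{1/2}e^{-c_0\Lambda\tau'}\Big)d\tau'\ge0 .$$
The last inequality holds because the integrals of both exponentials are comparable to $\min(\tau-m,1/\Lambda)$.

At a fixed position, $\dot u=r(u)G(\kappa_j)$ with $r(u)>0$. So $u$ is an increasing function of $\int G(\kappa_j)$, and $\sigma_ju(\tau)\ge\sigma_ju(m)\ge2$. Also, $|u|\le Cm+C/\Lambda=o(1/(\ell m))$.

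*The positions.* Since $f\in V$ and $\|g(f)\|\le C$, (4) gives $|G'-\Gamma'|\le C$. On the cells adjacent to a knot, $|\Gamma'|\ge0.7\sqrt m$. The velocities on both sides therefore point strictly toward the knot. If $\tau_*$ were finite, this and (14) would persist beyond $\tau_*$, a contradiction. This proves (a).

Now $g(e)$ decays exponentially, so all $u_i$ and $b_0$ converge. Moreover, $\Pi e\to0$, so $f\to f_\infty=\Pi Y$.

The potential $G_\infty$ of the limiting residual $e_\infty$ vanishes at the knots. By the slope bound above, $\sigma_jG_\infty\le0$ near $\kappa_j$. Also, $\langle e_\infty,\mathbf 1\rangle=0$. For all parameters close to the limit, therefore,
$$\langle e_\infty,f\rangle=\frac\Lambda M\sum_i\mu_iG^{s_i}_\infty(z_i)\le0=\langle e_\infty,f_\infty\rangle .$$
In the norm of $\langle\cdot,\cdot\rangle$, it follows that
$$|Y-f|^2=|e_\infty|^2-2\langle e_\infty,f-f_\infty\rangle+|f-f_\infty|^2\ge|e_\infty|^2 .$$
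This proves (b).

Finally, $\|f\|\le C$ at all times, so $\max_n|\hat f(x_n)|\le C/m^2$. Since $\sum_ny_n^2\ge cN/m$, we obtain
$$\mathcal L(t)\ge(1-Cm^{-3/2})\,\mathcal L(0)\qquad\text{for all }t\ge0.$$
This proves (c). □
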